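# The rank needed to approximate expected Gaussian maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee's error bound in the Sudakov–Fernique inequality is uniform in the common mean of the two vectors. We ask what rank a Gaussian vector needs in order to approximate a given one within $\varepsilon$ in this uniform sense. For $n$ coordinates of variance at most one, and $n^{-c}\le\varepsilon\le c$ with $c$ an absolute constant, the worst case is of order $(\log n)^2/\varepsilon^2$. We also determine the order of the error between any Gaussian vector with unit variances and the standard Gaussian vector. The latter needs rank only of order $(\log n)^{3/2}/\varepsilon$ when $(\log n)^{-1/2}\le\varepsilon\le c$.

## 1. Statement of the results

The Sudakov–Fernique inequality compares expected Gaussian maxima through the variances of increments. Vitale [19] showed that the two processes may have an arbitrary common mean, and Chatterjee [5] added an error term that does not depend on this mean. For centered Gaussian vectors $X,Y$ in $\mathbb R^n$, put
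$$\Delta(X,Y)=\sup_{m\in\mathbb R^n}\Big|\mathbb E\max_i(X_i+m_i)-\mathbb E\max_i(Y_i+m_i)\Big|.$$
By taking limits we may allow some $m_i$ to be $-\infty$, so $\Delta$ also controls the maximum over every subset. In this notation Chatterjee's theorem is the following.

**Theorem 1.1** ([5]). *Let $\gamma^X_{ij}=\mathbb E(X_i-X_j)^2$, define $\gamma^Y_{ij}$ likewise, and let $\gamma=\max_{i,j}|\gamma^X_{ij}-\gamma^Y_{ij}|$. Then $\Delta(X,Y)\le\sqrt{\gamma\log n}$. If $\gamma^X_{ij}\le\gamma^Y_{ij}$ for all $i,j$, then $\mathbb E\max_i(X_i+m_i)\le\mathbb E\max_i(Y_i+m_i)$ for every $m$.*

How many independent Gaussian factors does it take to reproduce all of these expected maxima? Let $R(X,\varepsilon)$ be the least rank of the covariance matrix of a centered Gaussian vector $Y$ with $\Delta(X,Y)\le\varepsilon$. We do not require $Y$ to be a linear image of $X$, or to have the same variances. Let $R(n,\varepsilon)$ be the maximum of $R(X,\varepsilon)$ over all $X$ in $\mathbb R^n$ with variances at most one.

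With the Johnson–Lindenstrauss lemma [12], the first part of Theorem 1.1 gives an upper bound of order $(\log n)^3/\varepsilon^4$, and the second part easily improves this to $(\log n)^2/\varepsilon^2$. In the other direction, maxima over pairs force $Y$ to preserve distances up to $O(\varepsilon)$. The optimal lower bounds for that problem, due to Larsen and Nelson [14] and Alon and Klartag [3], give order $(\log n)/\varepsilon^2$, and pairs alone can give no more. The sparsification results of [8, 17] concern a different question, the number of indices needed for a single supremum.

Our main result closes the gap. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

**Theorem 1.2.** *There are $c,C$ such that, whenever $n^{-c}\le\varepsilon\le c$,*
$$c\,\frac{(\log n)^2}{\varepsilon^2}\le R(n,\varepsilon)\le C\,\frac{(\log n)^2}{\varepsilon^2}.$$

Independent coordinates show that Theorem 1.1 is asymptotically sharp, but they are not the worst case here. To see this we need a finer error bound. The refinements of Theorem 1.1 by Chernozhukov, Chetverikov and Kato [6], and the recent linear bound for rectangles in [7, Lemma 12], use the largest entry of the difference of the covariance matrices. When one vector is standard, it is the averages over blocks that matter. Let $G$ be a standard Gaussian vector in $\mathbb R^n$, with $n\ge2$.

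**Theorem 1.3.** *Let $X$ be a centered Gaussian vector with unit variances and correlations $r_{ij}$. Let $\bar r(S)$ be the average of $r_{ij}$ over distinct $i,j\in S$, and put $\kappa=\max_{|S|\ge2}\sqrt{\log|S|}\,|\bar r(S)|$. Then*
$$c\kappa\le\Delta(X,G)\le C\kappa .$$

**Corollary 1.4.** *If $(\log n)^{-1/2}\le\varepsilon\le c$, then*
$$c\,\frac{(\log n)^{3/2}}{\varepsilon}\le R(G,\varepsilon)\le C\,\frac{(\log n)^{3/2}}{\varepsilon}.$$

We do not determine the order of either rank outside the stated ranges of $\varepsilon$.

## 2. Proofs

Represent $X_i$ and $Y_i$ as the inner products of standard Gaussian vectors with points $x_i$ and $y_i$. If $Y$ has rank $d$, we take $y_i\in\mathbb R^d$. Since $\mathbb E\max(X_i,X_j)=|x_i-x_j|/\sqrt{2\pi}$,
$$\big||x_i-x_j|-|y_i-y_j|\big|\le3\Delta(X,Y).\tag{1}$$
Let $F_\lambda(w)=\lambda^{-1/2}\log\sum_ie^{\sqrt\lambda w_i}$. Up to an additive constant, $F_\lambda(w)$ is the expected maximum of the $w_i$ after adding independent Gumbel variables of scale $\lambda^{-1/2}$. Hence, for all $m$ and $\lambda>0$,
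$$|\mathbb EF_\lambda(X+m)-\mathbb EF_\lambda(Y+m)|\le\Delta(X,Y).\tag{2}$$

For random vectors we write $\operatorname{Cov}(V,V')=\mathbb E\langle V-\mathbb EV,V'-\mathbb EV'\rangle$, $\operatorname{Var}V=\operatorname{Cov}(V,V)$, and $\operatorname{mmse}(V|\mathcal G)=\mathbb E|V-\mathbb E[V|\mathcal G]|^2$. Mutual information is denoted by $I$.

We will observe a random element $s$ of a finite set $T$ through a process
$$dW_t=h_t(s)\,dt+dB_t,\qquad W_0=0.\tag{3}$$
Here $B$ is a Brownian motion independent of $s$, and $h_t$ is a bounded vector-valued function on $T$, adapted to the filtration $(\mathcal G_t)$ of $W$. If $s$ has law $\nu$, its conditional law given $\mathcal G_t$ is
$$\pi_t(s')\propto\nu(s')e^{\ell_t(s')},\qquad \ell_t(s')=\int_0^t\langle h_r(s'),dW_r\rangle-\frac12\int_0^t|h_r(s')|^2dr.$$
This is stochastic localization. The idea of choosing $h_t$ adaptively to control correlations comes from Eldan's work; see [10].

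**Lemma 2.1.** (a) *We have $I(s;\mathcal G_t)=\frac12\int_0^t\operatorname{mmse}(h_r(s)|\mathcal G_r)\,dr$.*

(b) *There is an absolute constant $\delta\in(0,1/100)$ with the following property. If $N\ge2$, $|T|\le N^2$, $|h|\le10$ and $t\le3\delta\log N$, then with probability at least $1-1/N$,*
$$\max\ell_t-\min\ell_t\le\tfrac1{100}\log N.$$
*On this event $\pi_t(\,\cdot\,|E)\le N^{1/100}\nu(\,\cdot\,|E)$ for every $E\subset T$ with $\nu(E)>0$.*

*Proof.* Part (a) is Duncan's formula [9], in the version with feedback of Kadota, Zakai and Ziv [13]. For (b), $\ell_t(s')-\ell_t(s)$ is a continuous martingale with quadratic variation at most $400t$, minus half of that variation. Apply the exponential martingale bound and a union bound over $s'$. ∎

We fix this $\delta$ from now on. The next lemma turns an error $\varepsilon$ in expected maxima into an error of order $\varepsilon/\sqrt\lambda$ in variances. Its proof begins by comparing mutual information with entropic optimal transport. Comparisons of this kind are studied in [16, 20], and we claim no novelty for that step.

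**Lemma 2.2.** *Suppose $\Delta(X,Y)\le\varepsilon$. Let the index $s$ have any law $\pi$, and take $h_t(s)=y_s$ in (3). For every $\lambda>0$,*
$$\operatorname{mmse}(y_s|\mathcal G_\lambda)\le\frac2\lambda I(s;\mathcal G_\lambda)\le\operatorname{Var}(x_s)+\frac{2\varepsilon}{\sqrt\lambda}.$$

*Proof.* The first inequality follows from Lemma 2.1(a), because the mmse decreases in time.

Put $I=I(s;\mathcal G_\lambda)$. The innovation process $\tilde B_t=W_t-\int_0^t\mathbb E[y_s|\mathcal G_r]\,dr$ is a $(\mathcal G_t)$-Brownian motion. Thus $I(s;\tilde B_\lambda)\le I$, while
$$\mathbb E\langle\tilde B_\lambda,y_s\rangle=\int_0^\lambda\operatorname{mmse}(y_s|\mathcal G_r)\,dr=2I.$$
Let $\varphi_i=-\lambda|x_i-\mathbb Ex_s|^2/2$. Apply the Gibbs variational inequality to the law of $s$ given $\tilde B_\lambda$, and then use (2):
$$2I-\frac\lambda2\operatorname{Var}(x_s)-I\le\mathbb E\log\sum_i\pi_ie^{\sqrt\lambda Y_i+\varphi_i}\le\mathbb E\log\sum_i\pi_ie^{\sqrt\lambda X_i+\varphi_i}+\varepsilon\sqrt\lambda .$$
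The last expectation is unchanged if we subtract $\sum_j\pi_jX_j$ from every $X_i$. By Jensen's inequality it is therefore at most zero. ∎

The third lemma supplies the hard example. It gives two sets of points that can be coupled with positive correlation, while any prescribed low-dimensional images of them remain almost uncorrelated. We write $[N]=\{1,\dots,N\}$, and $\operatorname{avg}$ for the average over $[N]$.

**Lemma 2.3.** *Let $N$ be sufficiently large, $N^{-1/300}\le\rho\le c$, and $D=\lfloor\log N/(1000\rho^2)\rfloor$. There are $a_1,\dots,a_N,b_1,\dots,b_N\in\mathbb R^D$ of norm at most $2$, with $\operatorname{avg}|a_i|^2$ and $\operatorname{avg}|b_j|^2$ within $\rho^2$ of $1$, that have the following properties.*

(a) *If $p$ is a probability vector with $\max_ip_i\le N^{-1/2}$, then $|\sum p_ia_i|^2+|\sum p_ib_i|^2\le C\rho^2$.*

(b) *Let $d\le D/10$, and let $f_i,f'_j\in\mathbb R^d$ have norm at most $1$, with $\sum_if_i=0$. Then there is a strictly positive probability measure $\nu$ on $[N]^2$, with uniform marginals and $\nu(i,j)\le2N^{-19/10}$, such that for $(\alpha,\beta)\sim\nu$,*
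$$\mathbb E\langle a_\alpha,b_\beta\rangle\ge\rho/2,\qquad \mathbb E\langle f_\alpha,f'_\beta\rangle\le2\rho^2,\tag{4}$$
*and, for all $\varphi,\psi:[N]\to[0,1]$,*
$$\mathbb E\,\varphi(\alpha)\psi(\beta)\le N^\rho\operatorname{avg}\varphi\,\operatorname{avg}\psi+N^{-1/13}.\tag{5}$$

*Proof.* We have $10\log N\le D\le N^{1/100}$. Let $\xi_i,\xi'_j$ be independent samples from the standard Gaussian measure $\gamma_D$, and put $a_i=\xi_i/\sqrt D$ and $b_j=\xi'_j/\sqrt D$. With probability tending to one, the assertions about norms hold, and the matrices $\Sigma=\operatorname{avg}\xi_i\xi_i^{\mathsf T}$ and $\Sigma'=\operatorname{avg}\xi'_j\xi_j'^{\mathsf T}$ are within $1/10$ of the identity in operator norm.

Every $p$ as in (a) is a mixture of uniform laws on sets of size $D$. For such a set $S$, the sum $\sum_{i\in S}a_i$ is standard Gaussian in $\mathbb R^D$. By a union bound over at most $N^D$ sets, with probability tending to one all these sums have squared norm at most $CD\log N$. The same holds for the $b_j$. This gives (a), since $\log N/D\le C\rho^2$.

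*The Gaussian coupling.* For an orthogonal projection $\Pi$ of rank $k$, let $K_\Pi$ be the density, relative to $\gamma_D\otimes\gamma_D$, of two jointly Gaussian standard vectors with cross-covariance $\rho\Pi$. Then $\log K_\Pi$ is a quadratic polynomial. Mehler's formula gives
$$\iint K_\Pi^2=(1-\rho^2)^{-k},\qquad\int K_\Pi(\xi,\xi')^2\,d\gamma_D(\xi')=(1-\rho^4)^{-k/2}e^{\rho^2|\Pi\xi|^2/(1+\rho^2)}.$$
Both quantities are at most $N^{1/200}$ when $|\xi|\le2\sqrt D$. Put $M=N^{1/10}$ and $\bar K_\Pi=\min(K_\Pi,M)$. The truncation therefore removes mass at most $N^{-1/11}$, both in total and from each section through a sample point.

We use two standard facts (see [11]). Hypercontractivity states that $\iint K_\Pi\varphi\psi\le\|\varphi\|_{1+\rho}\|\psi\|_{1+\rho}$. For $\varphi,\psi$ with values in $[0,1]$, and $w=\int\varphi\int\psi$, it gives
$$\iint\bar K_\Pi\varphi\psi\le w^{1/(1+\rho)}\le N^\rho w+N^{-1/2}.\tag{6}$$
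The Hermite expansion of $K_\Pi$ gives
$$\iint\big(K_\Pi-1-\rho\langle\xi,\Pi\xi'\rangle\big)\varphi\psi\le\frac{\rho^2}2\Big(\int\varphi^2+\int\psi^2\Big).\tag{7}$$
If $|\varphi|,|\psi|\le1$, we may replace $K_\Pi$ by $\bar K_\Pi$ in (7), and clip the bilinear term to $[-M,M]$, at a cost of at most $2N^{-1/11}$. The clipping has no effect on the sample points.

*Passing to the sample.* We transfer (6) and the truncated form of (7) to the empirical measures, simultaneously for all $\Pi$. This step is in the spirit of the sampling theorem for the cut norm [2]. Each of the two inequalities bounds a quantity of the form
$$\operatorname{val}(\mu,\mu')=\sup_{\varphi,\psi}\Big[\iint H\varphi\psi\,d\mu\,d\mu'-\theta\int\varphi^2d\mu-\theta\int\psi^2d\mu'\Big]$$
at $\mu=\mu'=\gamma_D$. In (6), $\theta=0$ and the functions take values in $[0,1]$. In (7), $\theta=\rho^2/2$ and they take values in $[-1,1]$.

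Let $\Psi(w)=\max_t(wt-\theta t^2)$, with $t$ in the corresponding interval. This function is $1$-Lipschitz and vanishes at zero. Optimizing over $\psi$ pointwise,
$$\operatorname{val}(\mu,\mu')=\sup_\varphi\Big[\int\Psi\Big(\int H(\xi,\cdot)\varphi(\xi)\,d\mu(\xi)\Big)d\mu'-\theta\int\varphi^2d\mu\Big].$$

Let $\mathcal C$ be the class of signed mixtures, of total mass at most $5M$, of the indicators $1_{\{q>0\}}$, where $q$ is a polynomial of degree at most two. By the layer-cake formula, the argument of $\Psi$ belongs to $\mathcal C$ for every $\Pi$, $\mu$ and $\varphi$. The sets $\{q>0\}$ have VC dimension at most $(D+1)^2$, so their Rademacher averages on $N$ points are at most $CD/\sqrt N$ [18, Section 8.3]. Symmetrization and the contraction principle [15, Theorem 4.12] give
$$\mathbb E\sup_{w\in\mathcal C}\Big|\operatorname{avg}\Psi(w(\xi'_j))-\int\Psi(w)\,d\gamma_D\Big|\le\frac{CMD}{\sqrt N}\le CN^{-0.39}.$$
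The same bound holds when $\Psi$ is the identity, and for the other sample. Fix samples that have the properties already listed and for which all these suprema are at most $N^{-1/3}$.

Replacing one measure at a time, we see that $\operatorname{val}$ at the empirical measures is at most $\operatorname{val}(\gamma_D,\gamma_D)+2N^{-1/3}$. Moreover, with $\tau=N^{-1/12}$, every row and column of
$$\nu_0(i,j)=\bar K_\Pi(\xi_i,\xi'_j)/N^2$$
has sum between $(1-\tau)/N$ and $(1+\tau)/N$.

We correct the marginals as in [4]. The rows and columns of $(1-2\tau)\nu_0$ fall short of $1/N$ by amounts $e_i,e'_j\in[\tau/N,3\tau/N]$. Put
$$\nu(i,j)=(1-2\tau)\nu_0(i,j)+\frac{e_ie'_j}{\sum_le_l}.$$
Then $\nu$ has uniform marginals, $0<\nu\le2M/N^2$, and $\sum|\nu-\nu_0|\le6\tau$. This proves (5). It also shows that, for all $\varphi,\psi:[N]\to[-1,1]$,
$$\Big|\mathbb E\,\varphi(\alpha)\psi(\beta)-\operatorname{avg}\varphi\operatorname{avg}\psi-\rho\langle\hat\varphi,\Pi\hat\psi\rangle\Big|\le\frac{\rho^2}2\big(\operatorname{avg}\varphi^2+\operatorname{avg}\psi^2\big)+7\tau,\tag{8}$$
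where $\hat\varphi=\operatorname{avg}\varphi(i)\xi_i$ and $\hat\psi=\operatorname{avg}\psi(j)\xi'_j$.

*The choice of $\Pi$.* Take $\Pi$ of rank at least $D-d$ such that $\Pi\hat\varphi=0$ whenever $\varphi$ is one of the $d$ coordinates of $f$. Summing (8) over the coordinates of $f$ and $f'$ gives
$$\mathbb E\langle f_\alpha,f'_\beta\rangle\le\rho^2+7D\tau\le2\rho^2.$$
Summing it over the coordinates of $a/2$ and $b/2$, and using (a) for the means, gives
$$\mathbb E\langle a_\alpha,b_\beta\rangle\ge\frac\rho D\operatorname{tr}(\Sigma\Pi\Sigma')-C\rho^2\ge(0.9-0.21)\rho-C\rho^2\ge\frac\rho2.\qquad∎$$

**Proof of Theorem 1.2.** For the upper bound, let $\theta=\varepsilon/\sqrt{2\log n}$. The Johnson–Lindenstrauss lemma gives points $y_i$ in dimension at most $C\theta^{-2}\log n$ with
$$(1-\theta)|x_i-x_j|\le|y_i-y_j|\le(1+\theta)|x_i-x_j|.$$
By Theorem 1.1, $\mathbb E\max(Y_i+m_i)$ lies between the two numbers $\mathbb E\max((1\pm\theta)X_i+m_i)$. Each of them is within $\theta\,\mathbb E\max X_i\le\varepsilon$ of $\mathbb E\max(X_i+m_i)$.

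For the lower bound we use the points $a_i+b_j$. Under the coupling $\nu$, their variance exceeds the sum of their row and column variances by order $\rho$. Lemma 2.2 forces the same excess on $Y$, after some conditioning. If $Y$ has low rank, then by (4) its additive part cannot produce this excess. We will use (5) to show that the remaining part cannot produce it either.

*Step 1: the example.* Put
$$N=\lfloor\sqrt n\rfloor-1,\qquad\lambda=\delta\log N,\qquad\eta=\varepsilon/\sqrt\lambda,\qquad\rho=A\eta,$$
where $A$ is a large absolute constant. The constants $C$ below do not depend on $A$. We choose the constant $c$ of the theorem after $A$, so small that Lemma 2.3 applies and $1/N\le\rho^2\le\eta$.

Take $a_i,b_j$ from that lemma, set $a_0=b_0=0$, and define
$$x_{ij}=a_i+b_j,\qquad 0\le i,j\le N.$$
We will show that $R(X,\varepsilon)>D/10$. This suffices, because $D$ is of order $(\log n)^2/\varepsilon^2$, and $X/4$ has at most $n$ coordinates, each of variance at most one. Adding coordinates cannot decrease $R$.

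Suppose, to the contrary, that $\Delta(X,Y)\le\varepsilon$ and $y_{ij}\in\mathbb R^d$ with $d\le D/10$. A common translation of the $y_{ij}$ changes no expected maximum, so we may assume $y_{00}=0$. For $i,j\in[N]$ write
$$u_i=y_{i0},\qquad v_j=y_{0j},\qquad y_{ij}=u_i+v_j+z_{ij}.$$
By (1), we have $|u_i|,|v_j|\le3$ and $|y_{ij}|\le5$, and the Gram matrices of the $x$'s and the $y$'s differ entrywise by at most $C\varepsilon$. Since $x_{ij}-x_{i0}-x_{0j}=0$, it follows that
$$|z_{ij}|\le\zeta:=C\sqrt\varepsilon\le1 .$$

Let $\alpha$ be uniform on $[N]$, and let $O=\lambda u_\alpha+\sqrt\lambda\,g$ with $g$ an independent standard Gaussian vector. Define
$$f_i=\mathbb E\big[u_\alpha-\mathbb E[u_\alpha|O]\ \big|\ \alpha=i\big],$$
and define $f'_j$ in the same way from $v$. These vectors have norm at most $6$, and $\sum f_i=0$. Let $\nu$ be the measure that Lemma 2.3(b) assigns to $f/6$ and $f'/6$. From now on $s=(\alpha,\beta)$ has law $\nu$, and we abbreviate $x_s,y_s,z_s,u_\alpha,v_\beta$ to $x,y,z,u,v$.

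*Step 2: the observation.* Let $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ refer to the posterior $\pi_t$. Let $P_\alpha$ and $P_\beta$ denote conditional expectation under $\pi_t$ given $\alpha$ and given $\beta$. We run (3) in $\mathbb R^{3d}$ with
$$h_t=\begin{cases}(y,0,0),&0\le t\le\lambda,\\ (u,v,0),&\lambda<t\le2\lambda,\\ U_t+V_t,&2\lambda<t\le3\lambda,\end{cases}$$
where
$$U_t=(u,\ P_\alpha z/\zeta,\ P_\alpha z/\zeta),\qquad V_t=(P_\beta z/\zeta,\ v,\ P_\beta z).$$
Here $|h_t|\le10$, and $h_t$ is a Lipschitz function of the vector $\ell_t$, so the process is well defined. The first two components $O,O'$ of $W_{2\lambda}-W_\lambda$ are observations of $u$ and $v$ of the kind used to define $f$ and $f'$.

*Step 3: conditional variances.* Let $\pi$ be a law on $[N]^2$, on $[N]\times\{0\}$ or on $\{0\}\times[N]$, under which no nonzero value of either coordinate has probability above $N^{-3/4}$. We claim that the points $x_{ij}$ and $y_{ij}$ then satisfy
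$$\operatorname{Var}_\pi(y_{ij})\ge\mathbb E_\pi|x_{ij}|^2-C\eta .$$
Indeed, apply Lemma 2.2 to $\pi$ with $X$ and $Y$ exchanged. By Lemmas 2.1(b) and 2.3(a), the posterior mean of $x_{ij}$ in that experiment has squared norm at most $C\rho^2$, outside an event of probability $1/N$. This proves the claim.

Now fix $t\le3\lambda$. By Lemma 2.1(b) and the bound $\nu\le2N^{-19/10}$, with probability at least $1-1/N$ the claim applies to $\pi_t$. On the same event it applies to all the conditional laws of one coordinate given the other, regarded as laws on $[N]\times\{0\}$ or $\{0\}\times[N]$. Averaging, and using (4), we get
$$\operatorname{mmse}(y|\mathcal G_t)\ge2+\rho-C\eta,\tag{9}$$
$$\operatorname{mmse}(u|\mathcal G_t,\beta)\ge1-C\eta,\qquad\operatorname{mmse}(v|\mathcal G_t,\alpha)\ge1-C\eta.\tag{10}$$

For upper bounds, apply Lemma 2.2 to each law $\nu(\,\cdot\,|\alpha=i)$. Since $\mathbb E\operatorname{Var}(x|\alpha)\le\mathbb E|b_\beta|^2\le1+\eta$,
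$$\operatorname{mmse}(y|\mathcal G_\lambda,\alpha)\le\frac2\lambda I(\beta;\mathcal G_\lambda|\alpha)\le1+3\eta,\tag{11}$$
and likewise with $\alpha$ and $\beta$ exchanged. The same lemma, applied to the uniform laws on $[N]\times\{0\}$ and $\{0\}\times[N]$, gives
$$\operatorname{mmse}(u|O)\le1+3\eta,\qquad\operatorname{mmse}(v|O')\le1+3\eta.\tag{12}$$

*Step 4: the excess variance must involve $z$.* For a vector-valued function $h$ on $[N]^2$, put
$$Q_t(h)=\operatorname{Var}_t(P_\alpha h)+\operatorname{Var}_t(P_\beta h)-\operatorname{Var}_t(h).$$
By the law of total variance, for every $\mathcal G_t$-measurable choice of $h$,
$$\mathbb EQ_t(h)=\operatorname{mmse}(h|\mathcal G_t)-\operatorname{mmse}(h|\mathcal G_t,\alpha)-\operatorname{mmse}(h|\mathcal G_t,\beta).\tag{13}$$
If $\varphi$ is a function of $\alpha$ and $\psi$ a function of $\beta$, expanding the squares gives
$$Q_t(h)=\operatorname{Var}_t(P_\alpha h-\varphi)+\operatorname{Var}_t(P_\beta h-\psi)+2\operatorname{Cov}_t(\varphi,\psi)-\operatorname{Var}_t(h-\varphi-\psi).\tag{14}$$

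Let $2\lambda\le t\le3\lambda$. By (9), (11) and (13), $\mathbb EQ_t(y)\ge\rho-C\eta$. On the other hand, (14) with $\varphi=u+P_\alpha z$ and $\psi=v+P_\beta z$ gives
$$Q_t(y)\le\operatorname{Var}_t(P_\alpha v)+\operatorname{Var}_t(P_\beta u)+2\operatorname{Cov}_t(u,v)+2\zeta\operatorname{Cov}_t(U_t,V_t).\tag{15}$$
By (10) and (12),
$$\mathbb E\operatorname{Var}_t(P_\alpha v)=\operatorname{mmse}(v|\mathcal G_t)-\operatorname{mmse}(v|\mathcal G_t,\alpha)\le C\eta,$$
and the second term of (15) is bounded in the same way.

For the third term, let $\hat u=u-\mathbb E[u|O]$ and $\hat v=v-\mathbb E[v|O']$. Since $O$ and $O'$ are $\mathcal G_t$-measurable,
$$\mathbb E\operatorname{Cov}_t(u,v)=\mathbb E\langle\hat u,\hat v\rangle-\mathbb E\big\langle\mathbb E[\hat u|\mathcal G_t],\mathbb E[\hat v|\mathcal G_t]\big\rangle .$$
The marginals of $\nu$ are uniform, and $O,O'$ are independent given $s$. Hence, by (4),
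$$\mathbb E\langle\hat u,\hat v\rangle=\mathbb E\langle f_\alpha,f'_\beta\rangle\le72\rho^2\le72\eta.$$
Also, by (10) and (12),
$$\mathbb E\big|\mathbb E[\hat u|\mathcal G_t]\big|^2=\operatorname{mmse}(u|O)-\operatorname{mmse}(u|\mathcal G_t)\le C\eta,$$
and likewise for $\hat v$. So the first three terms of (15) have total expectation at most $C\eta$. Since $\rho=A\eta$, for large enough $A$ we conclude that
$$\mathbb E\operatorname{Cov}_t(U_t,V_t)\ge\frac\rho{4\zeta},\qquad2\lambda\le t\le3\lambda.\tag{16}$$

*Step 5: the contradiction.* Define
$$J(t)=I(s;\mathcal G_t)-I(\beta;\mathcal G_t|\alpha)-I(\alpha;\mathcal G_t|\beta).$$
Apply Lemma 2.1(a) to $\nu$ and to its conditional laws. With (13), this gives
$$J(t)=\frac12\int_0^t\mathbb EQ_r(h_r)\,dr.$$
By (9) and (11), $J(\lambda)\ge\frac\lambda2(\rho-C\eta)\ge0$. By (14), $Q_t(\varphi+\psi)\ge2\operatorname{Cov}_t(\varphi,\psi)$. So $J$ does not decrease on $[\lambda,2\lambda]$, and (16) yields
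$$J(3\lambda)\ge\frac{\lambda\rho}{4\zeta}=\frac{\delta\rho\log N}{4\zeta}.\tag{17}$$

We bound $J$ from above by the usual passage from hypercontractivity to an entropy inequality (compare [1]). Let $\varphi$ and $\psi$ be the densities of the two marginals of $\pi=\pi_{3\lambda}$ relative to the uniform law. By the chain rule and the Gibbs variational inequality,
$$\begin{aligned}J(3\lambda)&=I(\alpha;\mathcal G_{3\lambda})+I(\beta;\mathcal G_{3\lambda})-I(s;\mathcal G_{3\lambda})\\&=\mathbb E\Big[\sum_{i,j}\pi(i,j)\log\big(\varphi(i)\psi(j)\big)-\mathrm{KL}(\pi\|\nu)\Big]\\&\le\mathbb E\log\sum_{i,j}\nu(i,j)\varphi(i)\psi(j).\end{aligned}$$
With probability at least $1-1/N$ we have $\varphi,\psi\le N^{1/100}$, and then (5) bounds the last sum by $N^\rho+N^{-1/20}$. In all cases the sum is at most $N^2$. Since $\rho\ge N^{-1/300}$,
$$J(3\lambda)\le\rho\log N+N^{-1/20}+\frac{2\log N}N\le2\rho\log N.$$
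Together with (17), this forces $\zeta\ge\delta/8$. But $\zeta=C\sqrt\varepsilon$ and $\varepsilon\le c$, which is a contradiction if $c$ is small enough. ∎

**Proof of Theorem 1.3.** Take $X$ and $G$ independent.

*Upper bound.* Let $r(S,S')$ be the sum of $r_{ij}$ over $i\in S$ and $j\in S'$ with $i\ne j$. Fix $S\subset S'$ with $|S|=k\ge1$. Every set $V$ with $|V|\le2k$ satisfies $|r(V,V)|\le4\kappa k^2/\sqrt{\log2k}$. Split $S'\setminus S$ into at most $|S'|/k$ blocks $U$ of size at most $k$, and use
$$2r(S,U)=r(S\cup U,S\cup U)-r(S,S)-r(U,U).$$
This gives $|r(S,S')|\le C\kappa k|S'|/\sqrt{\log2k}$. A nonnegative vector $q$ is the integral of the indicators of its level sets, which are nested. Hence, with $q^*$ the decreasing rearrangement of $q$,
$$\Big|\sum_{i\ne j}r_{ij}q_iq_j\Big|\le C\kappa\Big(\sum_iq_i\Big)\sum_i\frac{q_i^*}{\sqrt{\log2i}}.\tag{18}$$

For $0<t<1$, put $\sigma=\sqrt{1-t}$ and $w=\sqrt tX+m$, and let $\varphi(t)=\mathbb E\max_i(w_i+\sigma G_i)$. Let $\Phi$ be the standard normal distribution function. Given $X$, the maximum has distribution function
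$$P(u)=\prod_i\Phi\big((u-w_i)/\sigma\big).$$
Put $q_i(u)=(\Phi'/\Phi)((u-w_i)/\sigma)$, so that $P'=\sigma^{-1}P\sum_iq_i$. For $i\ne j$, the mixed derivative in $w_i,w_j$ of the conditional expected maximum is $-\sigma^{-2}\int Pq_iq_j\,du$. In the Gaussian interpolation formula the diagonal terms cancel, because the variances agree. Thus
$$\varphi'(t)=-\frac1{2\sigma^2}\,\mathbb E\int P(u)\sum_{i\ne j}r_{ij}q_i(u)q_j(u)\,du.$$

The Mills ratio bounds give $(\Phi'/\Phi)(z)\le C(1+z_+)(-\log\Phi(z))$ for all real $z$. Also $(\Phi'/\Phi)(z)\le(2i)^{-2}$ when $z>2\sqrt{\log2i}$. So the last sum in (18) is at most $C(1-\log P(u))$, and
$$|\varphi'(t)|\le\frac{C\kappa}\sigma\,\mathbb E\int(1-\log P)P'\,du=\frac{2C\kappa}{\sqrt{1-t}}.$$
Integrating over $t$ proves the upper bound.

*Lower bound.* Write $\Delta=\Delta(X,G)$, and restrict both vectors to a set $S$ that attains $\kappa$. Put $k=|S|$, $\bar r=\bar r(S)$ and $\lambda=\delta\log k$. We must show that $\sqrt\lambda|\bar r|\le C\Delta$. By (1), $|r_{ij}|\le C\Delta$ for $i\ne j$, so we may assume that $k$ is larger than any given absolute constant.

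Suppose first that $\lambda^{3/2}\Delta\le1$. As in [5], let $\psi(t)=\mathbb EF_\lambda(\sqrt tX+\sqrt{1-t}\,G)$ and $p=\nabla F_\lambda(G)$. By exchangeability,
$$\psi'(0)=-\frac{\sqrt\lambda}2\sum_{i\ne j}r_{ij}\,\mathbb Ep_ip_j=-\frac{\sqrt\lambda}2\,\bar r\;\mathbb E\Big(1-\sum_ip_i^2\Big).$$
With $\bar G$ the average of the $G_i$, we have $\max p_i\le k^{-1}e^{\sqrt\lambda(\max G_i-\bar G)}$. By Markov's inequality this is at most $1/2$ with probability at least $1/2$. Hence $|\psi'(0)|\ge\sqrt\lambda|\bar r|/8$.

The absolute values of the fourth partial derivatives of $F_\lambda$ sum to at most $C\lambda^{3/2}$, so $|\psi''|\le C\lambda^{3/2}\Delta^2\le C\Delta$. By (2), $|\psi(1)-\psi(0)|\le\Delta$. Taylor's formula gives the claim.

Suppose now that $\lambda^{3/2}\Delta>1$. Let $s$ be uniform on $S$, and apply Lemma 2.2 with $Y=G$. The points $y_i$ are orthonormal, so Lemma 2.1(b) with $N=k$ gives
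$$1-2k^{-0.99}\le\operatorname{mmse}(y_s|\mathcal G_\lambda)\le\Big(1-\frac1k\Big)(1-\bar r)+\frac{2\Delta}{\sqrt\lambda}.$$
Positive semidefiniteness gives $\bar r\ge-1/(k-1)$. Together these bounds yield $\sqrt\lambda|\bar r|\le C\Delta+C\sqrt\lambda\,k^{-0.99}$. The last term is at most $C\lambda^{-3/2}\le C\Delta$. ∎

**Proof of Corollary 1.4.** For the upper bound, choose $x_1,\dots,x_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. If $|S|=k$, then $k(k-1)\bar r(S)$ is the average of $d$ independent centered variables with subexponential norm at most $Ck$. By Bernstein's inequality and a union bound, there is a realization for which
$$|\bar r(S)|\le C\bigg(\sqrt{\frac{\log n}{|S|\,d}}+\frac{\log n}d\bigg)\qquad\text{whenever }|S|\ge2.$$
Theorem 1.3 gives
$$\Delta(X,G)\le C\sqrt{(\log n)/d}+C(\log n)^{3/2}/d.$$
Since $\varepsilon\ge(\log n)^{-1/2}$, this is at most $\varepsilon$ when $d$ is a large enough multiple of $(\log n)^{3/2}/\varepsilon$.

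For the lower bound, suppose that $\Delta(G,Y)\le\varepsilon$ with $y_i\in\mathbb R^d$. After a translation, (1) gives $|y_i|\le2$. Put $\lambda=\delta\log n$ and $\eta=\varepsilon/\sqrt\lambda$. Run (3) with $s$ uniform and $h_t(s)=y_s$, and let $e(t)=\operatorname{mmse}(y_s|\mathcal G_t)$.

Lemma 2.2 gives $e(\lambda)\le1+2\eta$. For orthonormal points, the barycenter of a probability vector $p$ has squared norm at most $\max p_i$. The argument for (9), with this fact in place of Lemma 2.3(a), therefore gives $e(2\lambda)\ge1-C\eta\ge1/2$.

Let $\Gamma_t$ be the posterior covariance matrix of $y_s$. The filtering equation $d\,\mathbb E[y_s|\mathcal G_t]=\Gamma_t\,d\tilde B_t$ shows that
$$-e'(t)=\mathbb E\operatorname{tr}\Gamma_t^2\ge e(t)^2/d.$$
Hence $\lambda/(4d)\le e(\lambda)-e(2\lambda)\le C\eta$, that is, $d\ge c(\log n)^{3/2}/\varepsilon$. ∎
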